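# Tight Integrality Gaps for Chance-Constrained Multi-Terminal Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

In the chance-constrained Steiner tree problem, a cheapest set of edges must connect given terminals in all but $q$ of $N$ edge failure scenarios. Song and Zhang strengthened its linear relaxation with partition, probabilistic $p$-cut, Benders and mixing inequalities, and reported that a sizable root gap remains. We determine how large the gap can be after all of these inequalities are added. For arbitrary scenarios, $q\le N/2$ and at most $\sigma$ nonterminal nodes, the worst-case ratio is

$$\Theta\Big(\min\Big\{N,\ \ln N+\frac{\sigma}{\ln(2+\sigma/\ln N)}+\sqrt{q(\ell+\sigma/\ell)}\Big\}\Big),\qquad \ell=\ln(q+2).$$

The lower bound holds on simple graphs. The upper bound is algorithmic and uses only the undirected cuts and one mixing inequality. If parallel edges are allowed, and either $C\ell^2\le\sigma\le q$ for a suitable constant $C$ or $\sigma\ge q\ell$, then even the convex hulls of all joint mixing sets leave this order unchanged. The upper bound rests on two estimates of multi-terminal reliability that depend only on the minimum Steiner cut and the number of nodes.

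**Keywords:** Chance constraint, Steiner tree, Integrality gap, Mixing inequalities, Network reliability

## 1 Introduction

Branch-and-cut methods for reliable network design depend on the quality of their root relaxation. Song and Luedtke [14] develop such methods for connecting two nodes, or all nodes, with high probability. Song and Zhang [15] treat an arbitrary terminal set. With all of their cutting planes switched on, they report average root gaps between 7.4% and 14.5%, and they call for further valid inequalities. They also find intermediate terminal sets harder than the two extreme cases. In this paper, we determine the most that their inequalities can guarantee, and how this guarantee depends on the number of nonterminal nodes.

Let $G=(V,E)$ be an undirected graph, possibly with parallel edges, with costs $c\ge0$ and terminal set $T$, $|T|\ge2$. The nodes outside $T$ are *Steiner nodes*. In scenario $k\in K=\{1,\dots,N\}$, the edges of $E_k\subseteq E$ survive. A set $Q\subseteq E$ *serves* $k$ if $Q\cap E_k$ connects $T$, and we assume that $E$ serves every scenario. For equally likely scenarios and risk tolerance $\epsilon$, put $q=\lfloor\epsilon N\rfloor$. The problem is

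$$\mathrm{OPT}=\min\{c(Q)\mid Q\text{ serves at least }N-q\text{ scenarios}\}.\tag{1}$$

We study a relaxation that contains every inequality of [15], with mixing inequalities for all coefficient vectors and exactly solved subproblems. Theorem 1 gives its worst-case gap within absolute constant factors, for all $q\le N/2$ and every bound $\sigma$ on the number of Steiner nodes. For fixed $\epsilon\in(0,1/2]$, there are three regimes.

| Steiner nodes | Worst-case gap |
|---|---|
| $0\le\sigma\le\ln^2N$ | $\Theta(\sqrt{N\ln N})$ |
| $\ln^2N\le\sigma\le N\ln N$ | $\Theta(\sqrt{N\sigma/\ln N})$ |
| $\sigma\ge N\ln N$ | $\Theta(N)$ |

The same orders are attained by the undirected Steiner cuts together with a single mixing inequality. Hence better separation of the remaining inequalities can gain at most a constant factor in the worst case. For the ranges of $\sigma$ stated in the abstract, Theorem 2 extends this conclusion to all valid inequalities for cardinality-constrained joint mixing sets. Such inequalities are studied by Küçükyavuz [11], Abdi and Fukasawa [1], and Kılınç-Karzan et al. [10].

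Earlier guarantees concern special cases. When $q=0$, problem (1) is the bulk-robust Steiner tree problem of Adjiashvili et al. [2], who give an $O(\log|V|+\log N)$-approximation for $T=V$ and prove set cover hardness. Chekuri and Jain [7] obtain polylogarithmic ratios when a bounded number of edges fail in each scenario. Khodaverdian et al. [9] consider $N$ demand pairs, each with its own subgraph. They show that the trivial ratio $N$ is optimal for fixed $N$ unless P = NP, and they ask for better ratios in terms of the number of nodes (Open Question 5.2). Their undirected problem reduces to (1) with $q=0$ by attaching two new terminals, so our algorithm gives the ratio $O(\ln N+n/\ln(2+n/\ln N))$ on $n$ nodes.

For $q>0$, Ahmed and Xie [4] obtain the ratio $q+1$ for continuous covering problems. A square-root ratio, obtained by balancing a bulk purchase against individual purchases, appears in the work of Chlamtáč et al. [8] on minimum $k$-union. We use the same balance. We know of no earlier tight bound for (1) in terms of $\sigma$, even for $q=0$.

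Our upper bound requires estimates of the probability that random edges connect $T$. For $T=V$, estimates in terms of the minimum cut are classical (Lomonosov and Polesskii [12], Alon [5]). For two terminals, the disjoint-path bounds of Brecht and Colbourn [6] depend on the lengths of the paths. Theorem 3 gives bounds for any terminal set, in terms of the minimum Steiner cut and the number of nodes alone.

In Section 2, we define the relaxations and state the results. In Section 3, we construct the instances with large gaps. In Section 4, we prove the reliability bounds and the matching upper bound.

## 2 Problem formulations

### 2.1 Scenario-based formulation and mixing inequalities

We write $x(Q)=\sum_{e\in Q}x_e$. A *Steiner cut* is the set $\delta(W)$ of edges leaving a node set $W$ that contains some but not all terminals. The linear relaxation of the undirected formulation in [15] is

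$$x(\delta(W)\cap E_k)\ge z_k\quad\text{for all }k\in K\text{ and all Steiner cuts }\delta(W),\tag{2a}$$

$$z(K)\ge N-q,\qquad x\in[0,1]^E,\quad z\in[0,1]^K.\tag{2b}$$

For $\alpha\in\mathbb R^E$, let $h_k(\alpha)=\min\{\alpha(Q)\mid Q\text{ serves }k\}$. Sort the scenarios by nonincreasing $h_k(\alpha)$, and denote the $(q+1)$-st value by $\tau(\alpha)$. Let $t_1,\dots,t_l$, with $l\ge0$, be a subsequence of the first $q$ scenarios, and let $t_{l+1}$ be the $(q+1)$-st scenario. The *mixing inequality* (Luedtke [13]; inequality (16) in [15]) is

$$\alpha^\top x\ \ge\ \tau(\alpha)+\sum_{i=1}^l\big[h_{t_i}(\alpha)-h_{t_{i+1}}(\alpha)\big]z_{t_i}.\tag{3}$$

Let $R$ be the set of points satisfying (2b) and all inequalities (3). It suffices to consider $\alpha\ge0$, because a negative entry $\alpha_e$ shifts every $h_k$ by $\alpha_e$, and $\alpha_ex_e\ge\alpha_e$.

For $\alpha\ge0$, the cases $l\le1$ of (3) give $\alpha^\top x\ge h_k(\alpha)z_k$ for every $k$. Thus $R$ satisfies (2a), the scenario-based partition inequalities, and all Benders cuts from the directed formulation of [15]. If $\alpha$ is the incidence vector of a probabilistic Steiner $p$-cut, then $\tau(\alpha)\ge p-1$. Thus $R$ satisfies the $p$-cut inequalities as well.

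### 2.2 Joint mixing sets

Let $R^*$ consist of the points $(x,z)$ with $x\in[0,1]^E$ for which there is a random set $Z\subseteq K$ satisfying $|Z|\ge N-q$, $\mathbb P\{k\in Z\}=z_k$ for all $k$, and

$$\alpha^\top x\ge\mathbb E\max_{k\in Z}h_k(\alpha)\quad\text{for all }\alpha.\tag{4}$$

Again it suffices to consider $\alpha\ge0$. Every feasible $Q$ gives a point of $R^*$, with $Z$ the set of scenarios it serves.

The joint mixing set of vectors $\alpha^1,\dots,\alpha^d$ is

$$\{(y,z)\in\mathbb R^d\times\{0,1\}^K\mid z(K)\ge N-q,\ \ y_i\ge h_k(\alpha^i)\text{ whenever }z_k=1\}.$$

By (4), if $(x,z)\in R^*$, then $((\alpha^{i\top}x)_i,z)$ lies in the convex hull of this set. So $R^*$ satisfies every inequality derived from any joint mixing set. In particular, $R^*\subseteq R$.

### 2.3 Worst-case gaps

Let $\Gamma(N,q,\sigma)$ be the supremum of $\mathrm{OPT}/\min\{c^\top x\mid(x,z)\in R\}$ over instances with at most $\sigma$ Steiner nodes and $\mathrm{OPT}>0$. Define $\Gamma^*$ in the same way from $R^*$, so that $1\le\Gamma^*\le\Gamma$. For $t\ge2$, put

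$$A(t)=\ln t+\frac{\sigma}{\ln(2+\sigma/\ln t)},\qquad \ell=\ln(q+2),\qquad\kappa=\ell+\frac\sigma\ell,\qquad S=\sqrt{q\kappa}.$$

From now on, all implied constants are absolute.

**Theorem 1.** *For all integers $N\ge2$, $0\le q\le N/2$ and $\sigma\ge0$,*

$$\Gamma(N,q,\sigma)=\Theta\big(\min\{N,\ A(N)+S\}\big).$$

*The lower bound holds on simple graphs. The upper bound holds for (2) with the single additional inequality $c^\top x\ge\tau(c)$. A solution within a factor of this order can be found in expected polynomial time.*

**Theorem 2.** *There is a constant $C$ with the following property. Let $N\ge2$ and $q\le N/2$, and suppose that $C\ell^2\le\sigma\le q$ or $\sigma\ge q\ell$. Then, with parallel edges allowed,*

$$\Gamma^*(N,q,\sigma)=\Theta\big(\min\{N,\ A(N)+S\}\big).$$

The additional inequality in Theorem 1 cannot be omitted. Take two nodes, $q+1$ scenarios in which only one common unit-cost edge survives, and $N-q-1$ scenarios served at no cost. Then (2) has gap $q+1$.

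## 3 Limits of valid inequalities

### 3.1 From cores to instances

Let $F$ be the set of zero-cost edges. All our fractional solutions have $x=1$ on $F$. For $\alpha\ge0$, put

$$g_k(\alpha)=\min\{\alpha(Q\setminus F)\mid Q\text{ serves }k\}.$$

We verify (3) and (4) using only the bound $h_k(\alpha)\le\alpha(F)+g_k(\alpha)$.

This lets us remove parallel edges at a terminal $u$. Subdivide such an edge $\{u,v\}$ by a new terminal $u'$. Let $\{u,u'\}$ have cost zero and never fail, and let $\{u',v\}$ take the role of the old edge. The optimum, the functions $g_k$ and the number of Steiner nodes do not change.

To add a *star scenario of price $\gamma$*, we add a new star on $T$ whose edges share the total cost $\gamma$ equally. Only these edges survive in the new scenario, and they fail in all other scenarios. A star scenario of price zero is called *free*, and the others are called *priced*.

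**Definition 1.** An *$(M,j,\beta)$-core* is a network with $M$ scenarios and a vector $u\in[0,1]^E$, with $c^\top u>0$, such that:

1. $\sum_{e\notin F}\alpha_eu_e\ge g_k(\alpha)$ for every scenario $k$ and every $\alpha\ge0$;
2. every set serving $j$ of the scenarios costs at least $\beta c^\top u$.

Condition 1 holds if each scenario is served by a random set that contains each $e\notin F$ with probability at most $u_e$.

**Lemma 1.** *Let $q\le N/2$, and suppose there is an $(M,j,\beta)$-core with at most $\sigma$ Steiner nodes.*

*(a) If $j=M\le N-q$, then $\Gamma^*\ge\beta$.*

*(b) If $2j\le M\le q/2$, then $\Gamma\ge\frac13\min\{j,\ \beta M/(2j)\}$.*

*Proof.* (a) Add $N-q-M$ free scenarios and $q$ star scenarios of price $\beta c^\top u$. A feasible set serves the whole core or a priced scenario, so $\mathrm{OPT}\ge\beta c^\top u$. Let $Z$ consist of the core and free scenarios. Put $x=u$ on the core edges outside $F$, and $x=0$ on the priced stars. Condition 1 gives (4).

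(b) Put $\theta=2j/M$ and $\gamma=\theta c^\top u$. Add $N-q-2j$ free scenarios and $q+2j-M\le q$ star scenarios of price $\gamma$. A feasible set serves $j$ core scenarios or $j$ priced scenarios. Hence $\mathrm{OPT}\ge\gamma\min\{\beta/\theta,j\}$.

Let $z_k$ be $1$ on free scenarios, $\theta$ on core scenarios, and $0$ on priced scenarios. Put $x=\theta u$ on the core edges outside $F$, and $x=2/q$ on the set $D$ of edges of priced stars. Then (2b) holds and $c^\top x\le3\gamma$.

To check (3), fix $\alpha\ge0$ and put $y=\alpha(F)+(2/q)\alpha(D)$. At most $q/2$ priced scenarios have $h_k(\alpha)>y$, and no free scenario does. Since $M\le q/2$, it follows that $\tau(\alpha)\le y$.

The sum in (3) weights the lengths of consecutive intervals $[h_{t_{i+1}},h_{t_i}]$ by the values $z_{t_i}$. The portions below $y$ contribute at most $y-\tau(\alpha)$. A portion above $y$ with positive weight belongs to a core scenario. It therefore has weight $\theta$ and lies below $y+\max_{k\in\text{core}}g_k(\alpha)$. So the right-hand side of (3) is at most $y+\theta\max_{k\in\text{core}}g_k(\alpha)$, which is at most $\alpha^\top x$ by condition 1. ∎

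### 3.2 Two families of cores

The first family repeats the standard set cover gap example (see Vazirani [16]) with independent random labels, so that every group of $j$ scenarios is expensive.

**Lemma 2.** *For $2\le j\le M$, there is an $(M,j,\frac1{32}\log_2j)$-core with $T=V$.*

*Proof.* Let $d=\lfloor\log_2(\sqrt j+1)\rfloor\ge\frac14\log_2j$. Take a path with $8M$ links, each consisting of $2^d$ parallel unit-cost edges indexed by $\mathbb F_2^d$. For each link and scenario, draw a nonzero vector independently and uniformly. An edge survives if its index has inner product $1$ with that vector. Choosing a uniform surviving edge in each link shows that $u\equiv2^{1-d}$ satisfies condition 1. Its cost is $16M$.

Fix $j$ scenarios, and call a link *full* if they draw all $2^d-1\le\sqrt j$ nonzero vectors there. This has probability at least $1-\sqrt j\,e^{-\sqrt j}>1/2$. By Hoeffding's inequality, fewer than $2M$ links are full with probability at most $e^{-M}$. There are at most $2^M$ sets of scenarios, so in some outcome every set of $j$ scenarios has at least $2M$ full links.

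Fewer than $d$ vectors are always orthogonal to a common nonzero vector. Serving the $j$ scenarios therefore needs $d$ edges in each full link, at total cost at least $2Md=(d/8)c^\top u$. ∎

The second family has two terminals $r,r'$. As in [9], costly edges are shared between scenarios and are linked by zero-cost edges that depend on the scenario.

The *layered network* has $L\ge1$ layers of $m$ gates. A gate consists of an entry node and an exit node, joined by $B$ parallel unit-cost edges. Zero-cost edges join $r$ to all entries of the first layer, all exits of each layer to all entries of the next, and all exits of the last layer to $r'$. There are $2mL$ Steiner nodes.

A random scenario is generated as follows. Order the gates of each layer uniformly and independently. For $i=1,\dots,m$, the $i$-th gates of the layers form a *route* from $r$ to $r'$. Among zero-cost edges, only those on the routes survive. In each gate, draw $b\in\{1,3\}$ edges independently and uniformly, and let only those survive.

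A set $Q\supseteq F$ serves the scenario exactly when some route is *open*, meaning that $Q$ has a surviving edge in each of its gates. Call $Q\supseteq F$ *cheap* if $c(Q)\le mBL/200$.

**Lemma 3.** *Generate $M$ independent scenarios.*

*(a) If $L\ge\ln(mM)$ and $j\ge mB$, then with probability at least $3/4$, no cheap set serves $j$ scenarios.*

*(b) If $B=b=1$, $L\ge2$, $me^{-2L}\le\frac14\ln M$ and $mL\le\frac12\sqrt M$, then with positive probability, no cheap set serves all $M$ scenarios.*

*Proof.* Fix a cheap set $Q$, and let $\rho_i$ be the fraction of the unit-cost edges of layer $i$ that it contains. A given route is open in layer $i$ with probability at most $b\rho_i$, independently over layers.

(a) By the arithmetic-geometric mean inequality, a route is open with probability at most $(3/200)^L\le e^{-4L}$. A union bound over cheap sets and sets of $j$ scenarios gives

$$2^{mBL}(Mme^{-4L})^j\le2^{jL}e^{-3jL}<1/4.$$

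(b) Set aside a layer with $\rho_i\le1/200$. The mean of $\rho_i$ over the other layers is at most $1/100$. So the expected number of routes open in all other layers is at most

$$\mu=m\,100^{1-L}\le\min\{m/100,\ me^{-2L}\}.$$

With probability at least $1/2$, there are at most $2\mu$ such routes. Reveal their gates in the remaining layer one at a time. Each avoids $Q$ with conditional probability at least $1/2$. Thus $Q$ fails to serve a scenario with probability at least $2^{-1-2\mu}\ge1/(2\sqrt M)$. The union bound over cheap sets is $2^{mL}e^{-\sqrt M/2}<1$. ∎

When $B=b=1$, put $u=1/m$ on the unit-cost edges. A uniformly chosen route verifies condition 1, and $c^\top u=L$. Both parts of Lemma 3 then give cores with $\beta=m/200$.

### 3.3 Proof of the lower bound in Theorem 1

We first show that

$$\Gamma^*=\Omega(\min\{N,A(N)\}).\tag{5}$$

We may assume that $N$ is large. Use Lemma 1(a) with $j=M=N-q\ge N/2$. Lemma 2 supplies the term $\ln N$. For the other term of $A(N)$, there are two cases.

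- If $\sigma\le\sqrt M$, take $L=\lceil\ln(2+\sigma/\ln M)\rceil+1$ and $m=\lfloor\sigma/(2L)\rfloor$. Lemma 3(b) applies, since $m\le\sigma/4$ and $e^L\ge\sigma/\ln M$.
- If $\sigma>\sqrt M$, take $L=\lceil2\ln M\rceil$ and $m=\min\{M,\lfloor\sigma/(2L)\rfloor\}$. Lemma 3(a) applies.

In both cases $L=O(\ln(2+\sigma/\ln N))$ and $\Gamma^*\ge m/200$. If $m=0$, the term is $O(1)$ and needs no construction. This proves (5).

Next, we observe that

$$S=O(A(N))\quad\text{if }q=O(1)\text{ or }\sigma\ge q\ell.\tag{6}$$

Indeed, $A(N)=\Omega(1+\sigma/\ln(\sigma+2))$, which settles the case $q=O(1)$. If $\sigma\ge q\ell$, then $\sqrt{q\ell}\le\sqrt\sigma$ and $q/\ell=O(\sigma/\ln^2(\sigma+2))$. The last estimate follows from $q/\ell\le\sigma/\ell^2$ when $\sigma\le(q+2)^2$, and from $q\le\sqrt\sigma$ otherwise.

It remains to prove $\Gamma=\Omega(S)$ for large $q$ and $\sigma<q\ell$. Use Lemma 1(b) with $M=\lfloor q/2\rfloor$. Lemma 2 with $j=\lceil\sqrt{q\ell}\,\rceil$ gives $\Gamma=\Omega(\sqrt{q\ell})$, which suffices if $\sigma\le\ell^2$. If $\sigma>\ell^2$, take

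$$L=\lceil2\ell\rceil,\qquad m=\lfloor\sigma/(100L)\rfloor,\qquad j=\lceil\sqrt{mq}\,\rceil,\qquad B=b=1.$$

Then $1\le m\le q/200$, $m\le j\le M/2$ and $L\ge\ln(mM)$. Lemmas 3(a) and 1(b) give $\Gamma=\Omega(\sqrt{mq})=\Omega(\sqrt{q\sigma/\ell})$.

In all of these instances, parallel edges join only terminals, so they can be removed as in Section 3.1. ∎

### 3.4 Proof of the lower bound in Theorem 2

The case $\sigma\ge q\ell$ follows from (5) and (6). Let $C\ell^2\le\sigma\le q$. By (5), it suffices to show that $\Gamma^*=\Omega(\sqrt{q\sigma/\ell})$. Use the layered network with $b=3$ and

$$L=\lceil2\ell\rceil,\quad m=\Big\lfloor\frac{\sigma}{160L}\Big\rfloor,\quad s=\Big\lfloor\sqrt{\frac q{10m}}\Big\rfloor,\quad B=10s,\quad j=mB,\quad M=sj.$$

For large $C$, we have $3\le M\le q$, $m\ge8\ln M$, $s^2\ge4L$ and $L\ge\ln(mM)$.

We first show that small groups of scenarios can mostly use different edges. For a set $J$ of $t\le s$ scenarios and a gate $a$, take a maximum matching of these scenarios to distinct edges of $a$ that survive in them. Let $X_a(J)$ be the number of unmatched scenarios. If $X_a(J)>0$, Hall's theorem gives $y\ge X_a(J)$ scenarios whose $3y$ draws all lie in some set of $y$ edges. Therefore

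$$\mathbb E\,e^{X_a(J)}\le1+\sum_{y=1}^te^y\binom ty\binom By\Big(\frac yB\Big)^{3y}\le1+\sum_{y=1}^t\Big(\frac{ty}{4s^2}\Big)^y\le1+\frac t{s^2}.$$

The $mL$ gates are independent, so

$$\mathbb P\Big\{\sum_aX_a(J)>tm/2\Big\}\le e^{mLt/s^2-tm/2}\le e^{-tm/4}\le M^{-2t}.$$

The sum over all nonempty $J$ is at most $1/2$. Together with Lemma 3(a), this gives an outcome in which no cheap set serves $j$ scenarios, and

$$\sum_aX_a(J)\le|J|m/2\quad\text{whenever }|J|\le s.\tag{7}$$

Add $N-q-j$ free scenarios and $q+j-M$ star scenarios of price $mBL/200$. Then $\mathrm{OPT}\ge mBL/200=msL/20$.

Split the $M$ layered scenarios into $s$ blocks of size $j$. Let $Z$ consist of the free scenarios and one uniformly chosen block. Put $x=2/(ms)$ on the gate edges and $x=0$ on the priced stars, so that $c^\top x=20L$.

To check (4), fix $\alpha\ge0$ and choose a maximizer of $g_k(\alpha)$ in each block. List these scenarios as $k_1,\dots,k_s$, by nonincreasing value. In each gate, build a matching by inserting them in this order along augmenting paths. Exactly $X_a(\{k_1,\dots,k_t\})$ of the first $t$ remain unmatched.

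Let $n_i$ count the routes of $k_i$ along which $k_i$ is matched at every gate. Each gate lies on one route of each scenario, so (7) gives $n_1+\dots+n_t\ge tm/2$ for all $t$. The counted routes use disjoint sets of gate edges. Summation by parts now gives

$$\sum_{e\text{ in a gate}}\alpha_e\ \ge\ \sum_{i=1}^sn_ig_{k_i}(\alpha)\ \ge\ \frac m2\sum_{i=1}^sg_{k_i}(\alpha).$$

Hence

$$\alpha^\top x\ge\alpha(F)+\frac1s\sum_ig_{k_i}(\alpha)\ge\mathbb E\max_{k\in Z}h_k(\alpha).$$

We conclude that $\Gamma^*\ge ms/400=\Omega(\sqrt{q\sigma/\ell})$. ∎

## 4 Strength of valid inequalities

We now prove the upper bound in Theorem 1. Since $\Gamma^*\le\Gamma$, this also completes Theorem 2. To *sample with weights $w$* means to select each edge independently with probability $1-e^{-w_e}$. The expected cost of the sample is at most $c^\top w$.

### 4.1 Two reliability bounds

**Theorem 3.** *Consider a graph with at most $n$ nodes and weights $w\ge0$, in which every Steiner cut has weight at least $\lambda>0$. Sample with weights $w$. Then:*

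*(a) the terminals are disconnected with probability at most $n\exp(-\lambda e^{-2n/\lambda})$;*

*(b) the terminals are connected with probability at least $e^{-32n/\lambda}$.*

For example, suppose that edges fail independently with probability $1/2$. By (a), $4n/\ln n$ edge-disjoint paths between every two terminals make the reliability tend to one as $n\to\infty$. This order is necessary: the reliability of about $n/(2\log_2n)$ internally disjoint paths, each of length about $2\log_2n$, tends to zero.

*Proof of (a).* We begin with a coupling. Let $X,Y$ be independent Poisson variables with means $0<\mu\le d$, and put $\rho(d)=d/(d+2)$. We claim that $Y\mathbf 1_{\{X\ge1\}}$ stochastically dominates a Poisson variable of mean $\rho(d)\mu$.

The function $\varphi(\mu)=-\ln(e^{-d}+(1-e^{-d})e^{-\mu})$ is concave and vanishes at zero. Also

$$\varphi(d)=d-\ln(2-e^{-d})\ge d-(1-e^{-d})\ge d-\frac{2d}{d+2}=\rho(d)d.$$

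So $\mathbb P\{X\ge1,Y\ge1\}=1-e^{-\varphi(\mu)}\ge1-e^{-\rho(d)\mu}$. Poisson laws conditioned to be positive increase stochastically with their parameter, because their likelihood ratios are monotone. Since $\rho(d)\mu\le d$, the claim follows.

Fix two terminals $r,r'$ and an acyclic $r$–$r'$ flow $f\le w$ of value $\lambda$. Discard nodes without flow, and let $d(v)$ be the flow leaving $v$. Give each flow arc $e$ an independent Poisson number of copies, with mean $f_e$. As $f\le w$, we may assume that every arc with a copy is in the sample.

Send one token along each copy leaving $r$. Then process the nodes other than $r,r'$ in topological order. We maintain the following properties.

- Every node holding a token is reachable from $r$ in the sample.
- The token counts at unprocessed nodes are independent Poisson variables, independent of the copies leaving unprocessed nodes.
- The mean number of tokens sent along any arc $e$ is at most $f_e$.

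When $v$ is processed, it holds $X$ tokens, with mean $\mu\le d(v)$. It has $Y$ outgoing copies, where $Y$ is Poisson with mean $d(v)$. Each copy lies on arc $e$ independently with probability $f_e/d(v)$. Using $X$, $Y$ and fresh randomness, choose a Poisson variable $X'\le Y\mathbf 1_{\{X\ge1\}}$ of mean $\rho(d(v))\mu$. Send a new token along each of the first $X'$ copies. Poisson splitting preserves the three properties.

Let $P$ be the random path from $r$ to $r'$ that leaves $v$ along $e$ with probability $f_e/d(v)$. It visits $v$ with probability $d(v)/\lambda$. The final count at $r'$ is Poisson with mean

$$\lambda\,\mathbb E\prod_{v\in P\setminus\{r,r'\}}\rho(d(v))\ \ge\ \lambda\exp\Big(-\sum_{v\ne r,r'}\frac{d(v)}\lambda\cdot\frac2{d(v)}\Big)\ \ge\ \lambda e^{-2n/\lambda}.$$

Here we used $\rho(d)\ge e^{-2/d}$ and Jensen's inequality. If $r'$ is unreachable, this count is zero. A union bound over $r'$ finishes the proof. ∎

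The proof of (b) adapts the moat-growing argument of Agrawal et al. [3], with negative logarithms of probabilities in place of lengths.

*Proof of (b).* Discard the nodes not connected to $T$ by edges of positive weight. Divide $w$ by three, so that Steiner cuts have weight at least $\lambda'=\lambda/3$. Give each edge three independent Poisson clocks of rate $w_e$: one for each endpoint and one in reserve. The sample consists of the edges for which some clock rings by time $1$.

*Labels.* The function $\psi(y)=-\ln(1-e^{-y})$ is decreasing, is its own inverse on $(0,\infty)$, and has integral $\pi^2/6$. Put $\psi(0)=\infty$. We assign labels $\eta(v)$, starting with $\eta=0$ on $T$. Let $U_\theta$ denote the set of nodes with label at most $\theta$, and $w(v,U)$ the weight between $v$ and $U$. Repeatedly take an unlabeled node $v$ with the smallest value of

$$\min_{\theta\ge0}\big[\theta+\psi(w(v,U_\theta))\big],$$

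and give it this value as its label.

As in Dijkstra's algorithm, labels are assigned in nondecreasing order. So when $v$ is labeled, the sets $U_\theta$ with $\theta<\eta(v)$ are final. Consequently

$$w(v,U_\theta)\le\psi(\eta(v)-\theta)\quad\text{for }0\le\theta<\eta(v),$$

with equality at some $\theta_v<\eta(v)$ for each $v\notin T$. Summing and integrating gives

$$\int_0^\infty w(\delta(U_\theta))\,d\theta\le\pi^2n/6.\tag{8}$$

*Pointers.* For $v\notin T$, consider the clocks of $v$ on its edges to $U_{\theta_v}$. The edge that rings first is the *pointer* of $v$. Whichever edge this is, it rings by time $1$ with conditional probability $e^{-(\eta(v)-\theta_v)}$. Call $\eta(v)-\theta_v$ its *length*.

Following pointers from $v$ leads to a terminal, along a path of total length at most $\eta(v)$. Condition on the identities of all pointers, but not on their times. They partition the nodes into $|T|$ clusters, one for each terminal.

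*Merging.* Put $\xi_{|T|+1}=0$. Suppose that $p\ge2$ clusters remain. Let $\xi_p$ be the least $\theta\ge\xi_{p+1}$ for which the edges inside $U_\theta$ that join different clusters have weight at least $\lambda'p/4$. It exists because all edges between clusters together weigh at least $\lambda'p/2$. Wait for the next ring of a reserve clock on these edges inside $U_{\xi_p}$. Merge the two clusters joined by the ringing edge.

For $\xi_{p+1}\le\theta<\xi_p$, the intersection of each of the $p$ clusters with $U_\theta$ defines a Steiner cut. Adding their weights gives $\lambda'p\le w(\delta(U_\theta))+\lambda'p/2$. By (8),

$$\sum_{p=2}^{|T|}\xi_p=\sum_{p=2}^{|T|}(p-1)(\xi_p-\xi_{p+1})\le\frac{\pi^2n}{3\lambda'}.\tag{9}$$

Condition also on the identities of the merging edges. The waiting times are then independent exponential variables with rates at least $\lambda'p/4$. Their sum is stochastically dominated by the maximum of $n$ independent exponential variables of rate $\lambda'/4$, whose spacings have rates $\lambda'p/4$ for $p=n,\dots,1$. So all merges occur by time $1$ with probability at least $(1-e^{-\lambda'/4})^n\ge e^{-4n/\lambda'}$.

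The merging edges, together with the pointer paths from their ends, connect $T$. By (9), these paths have total length at most $2\pi^2n/(3\lambda')$. Their clocks are independent of the reserve clocks. Hence all required edges are sampled with probability at least

$$\exp\big(-(4+2\pi^2/3)n/\lambda'\big)\ge e^{-32n/\lambda}.\qquad∎$$

We will use (a) in the following form.

**Corollary 1.** *There is a constant $C_0$ such that, if $n\le\sigma+1$, $t\ge2$ and $\lambda\ge C_0A(t)$, then the terminals are disconnected with probability at most $t^{-2}$.*

*Proof.* We may assume $\sigma\ge1$. Put $y=\sigma/\ln t$. For $C_0\ge8$, we have $2n/\lambda\le\frac12\ln(2+y)$. For large $C_0$, it follows that

$$\lambda e^{-2n/\lambda}\ge C_0\ln t\cdot\frac{1+y/\ln(2+y)}{\sqrt{2+y}}\ge3\ln t\,\big(1+\ln(1+y)\big)\ge\ln n+2\ln t.$$

The last step uses $n\le1+y\ln t\le(1+y)t$. ∎

### 4.2 Rounding

To apply Theorem 3 with $n=\sigma+1$, we first reduce the number of components. The following is Wolsey's analysis of greedy submodular covering [17], specialized to our setting.

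**Lemma 4.** *Let $J\subseteq K$ be nonempty. Suppose that $w\ge0$ satisfies $w(\delta(W)\cap E_k)\ge1$ for all $k\in J$ and all Steiner cuts. In polynomial time, one can find $Q$ with $c(Q)\le2(1+\ln|J|)c^\top w$ such that $(V,Q\cap E_k)$ has at most $\sigma+1$ components for every $k\in J$.*

*Proof.* Let $\Phi_k(Q)\ge0$ be the number of components of $(V,Q\cap E_k)$ in excess of $\sigma+1$, and put $\Phi=\sum_{k\in J}\Phi_k$. The gain $\Delta_Q(e)=\Phi(Q)-\Phi(Q\cup\{e\})$ is an integer in $[0,|J|]$ that does not increase as $Q$ grows.

If $\Phi_k(Q)>0$, at least $\Phi_k(Q)+1$ components contain terminals. The edges of $E_k$ between components then weigh at least $\Phi_k(Q)/2$. Hence $\Phi(Q)\le2\sum_ew_e\Delta_Q(e)$.

Starting from $Q_0=\emptyset$, add an edge of least cost per unit gain until $\Phi=0$. Let $Q_i$ be the set after step $i$, and let $\pi_i$ be the ratio paid in that step. Then $0=\pi_0\le\pi_1\le\cdots$, and

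$$c(Q)=\sum_i(\pi_i-\pi_{i-1})\Phi(Q_{i-1})\le2\sum_ew_e\sum_i(\pi_i-\pi_{i-1})\Delta_{Q_{i-1}}(e).$$

We have $\pi_i\Delta_{Q_{i-1}}(e)\le c_e$, so the gain is zero once $\pi_i>c_e$. The inner sum is therefore at most $\int_0^{c_e}\min\{|J|,c_e/y\}\,dy=c_e(1+\ln|J|)$. ∎

After buying this set, we can contract its components separately in each scenario of $J$. At most $\sigma+1$ nodes remain, and the minimum Steiner cut does not decrease.

*Proof of the upper bound in Theorem 1.* Let $(x,z)$ satisfy (2), and put $v=\max\{c^\top x,\tau(c)\}$. We construct a feasible set of cost $O(\min\{N,A(N)+S\})\,v$.

At least $N-q$ scenarios have a Steiner tree of cost at most $\tau(c)$. As long as fewer than $N-q$ scenarios are served, we can therefore serve one more at cost at most $v$. Call this a *repair*. Repairs alone give $\mathrm{OPT}\le Nv$. It remains to obtain the bound $O(A(N)+S)v$, and we may assume $v>0$.

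*Step 1: scenarios with large $z_k$.* Let $H=\{k\mid z_k\ge1/2\}$. Apply Lemma 4 to $H$ and $2x$, and then sample with weights $2C_0A(N)x$. By Corollary 1, all of $H$ is served with probability at least $1-1/N\ge1/2$. By Markov's inequality, with probability at least $1/4$ this happens at total cost $O(A(N))v$.

Since $\sum_k(1-z_k)\le q$, at most $2q$ scenarios lie outside $H$. So at most $q$ repairs are now needed. If $q\le\kappa$, then $q\le S$ and we are done. Assume $q>\kappa$, which implies $q\ge2$.

*Step 2: scenarios with moderate $z_k$.* Put $\theta=\sqrt{\kappa/q}$, so that $q\theta=\kappa/\theta=S$. Let $J=\{k\notin H\mid z_k\ge\theta\}$. Then

$$z(J)\ge N-q-|H|-2S.\tag{10}$$

If $z(J)\le2$, go to Step 3. Otherwise, apply Lemma 4 to $J$ and $x/\theta$, at cost $O(\ell/\theta)v=O(S)v$.

Obtain $x'$ from $x$ by setting to zero the entries with $c_e>2v/\theta$. These entries sum to at most $\theta/2$. Sample with weights $2C_1Sx'$, where $C_1=\max\{512,2C_0\}$. In scenario $k\in J$, every Steiner cut has weight at least

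$$\lambda_k=C_1Sz_k\ge C_1\kappa.$$

We claim that $k$ is served with probability at least $z_k$. There are three cases.

- Suppose $z_k\le q^{-1/8}$. Since $\sigma+1\le\kappa\ell$ and $\ell\le2\ln q$, Theorem 3(b) gives probability at least $e^{-32\ell/C_1}\ge q^{-1/8}$.
- Suppose $\sigma\ge\sqrt q$. Then $A(2)\le2\kappa$, so Corollary 1 gives probability at least $3/4>z_k$.
- Otherwise, since $\kappa\ge\max\{1,\sqrt\sigma\}$, we have $Sz_k\ge q^{3/8}\sqrt\kappa\ge\max\{1,\sigma\}\ge A(2)/2$. Corollary 1 again gives probability at least $3/4$.

Thus the expected number of served scenarios in $J$ is at least $z(J)$.

The cost of the sample is a sum of independent terms in $[0,2v/\theta]$, with mean at most $2C_1Sv$. By the Chernoff bound, it exceeds $12C_1Sv$ with probability at most $2^{-6C_1\kappa}\le1/(2q)$. As $|J|\le2q$, these outcomes contribute at most $1$ to the expected number served. Hence, with probability at least $1/(2q)$, the sample costs at most $12C_1Sv$ and at least $z(J)-2$ scenarios of $J$ are served.

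*Step 3: repairs.* By (10), at most $2S+2$ repairs complete a feasible set. Its total cost is $O(A(N)+S)v$.

For the algorithm, solve (2) using minimum cut separation. Compute a 2-approximate Steiner tree in each scenario [3], and use these trees for repairs. Replace $\tau(c)$ by the $(q+1)$-st largest of their costs, which at most doubles $v$. Repeat each sampling step until it succeeds, which takes $O(q+1)$ trials in expectation. ∎

## 5 Conclusion

For $q\le N/2$, we determined the worst-case gap of the full relaxation of Song and Zhang within constant factors. At a fixed risk tolerance, its order is unaffected by the first $\ln^2N$ Steiner nodes. It then grows with the square root of their number until it becomes linear in $N$. In the ranges of Theorem 2, no inequality derived from a joint mixing set improves this order, so a better guarantee must come from inequalities of another kind.

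These are worst-case statements with correlated edge failures, and they do not predict the gaps on the test instances of [15]. We leave open the order of $\Gamma^*$ outside the ranges of Theorem 2, and the dependence of the gap on $\sigma$ when edges fail independently.
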